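\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Algorithm}[Theorem]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\ubce}{\mathrm{UBCE}}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}

\begin{document}

\title[Block Jacobi method under every cyclic strategy]{Convergence of the Block Jacobi Method with Suitably Ordered Eigenvectors under Every Cyclic and Quasi-cyclic Strategy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the block Jacobi method for a real symmetric matrix of order $n$ with $m$ block-columns. Hari and Begovi\'c Kova\v c proved that the off-norm $S$ contracts uniformly if the pivot strategy is generalized serial and the transformations have uniformly bounded cosines (UBC). We improve this theorem in three ways. First, under the same assumption on the transformations, we enlarge the class of strategies by braid moves, which brings in all primitive sorting networks. Second, if the column pivoting that produces the UBC transformations starts from a suitably chosen column, then $S(A')\le cS(A)$, $c<1$, after one sweep of every cyclic or quasi-cyclic strategy, and the method converges globally. Third, we order the eigenvectors of the pivot submatrices by certain weights, giving up the UBC property. Then every cyclic strategy reduces $S$ by a factor $\varepsilon$ within $O(m\log(n/\varepsilon))$ sweeps. For equal block sizes and almost all cyclic strategies, one such sweep gives $S^2(A')\le(1/e+o(1))S^2(A)$ as $m\to\infty$. For each pivot sequence, the constant delivered by the weights is optimal in the setting of block Jacobi annihilators.
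\end{abstract}

\maketitle

\section{Introduction}

Convergence proofs for the cyclic block Jacobi method have two ingredients: a restriction on the pivot strategy, and a rule for ordering the eigenvectors of each pivot submatrix. This paper shows that the usual rule admits more strategies than were known, and that a small change of the rule removes the restriction on the strategy altogether.

Forsythe and Henrici \cite{FH} proved that the serial element-wise methods converge if the cosines of the rotation angles stay away from zero. Further strategies were treated in \cite{Han,Naz,SS}. For block methods, Drma\v c \cite{Drm} showed that a QR factorization with column pivoting reorders the eigenvectors so that the transformation has uniformly bounded cosines (UBC), and he deduced convergence under the serial strategies. Hari and Begovi\'c Kova\v c \cite{HB} introduced the much larger class of generalized serial strategies. For UBC transformations they proved
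\begin{equation}\label{strong}
S(A')\le c\,S(A),\qquad 0\le c<1.
\end{equation}
Here $S$ is the off-norm, $c$ does not depend on $A$, and $A'$ results from $A$ after $d+1$ sweeps, where $d$ counts the shifts used to construct the strategy.

Later work extends this theorem to Hermitian matrices \cite{BH24}, and treats all cyclic strategies for matrices of order four \cite{BH17,BH18} and the de Rijk strategy \cite{Har25}. Another way of computing the UBC permutation is given in \cite{DLSW}. Arbitrary cyclic strategies can be handled by restricting the rotation angles, so that pivots are not always annihilated \cite{Hen,BP}. Polynomial bounds on the number of steps are known when the pivots are selected greedily \cite{BOV} or at random \cite{DS}. For a method that diagonalizes every pivot submatrix, we know of no earlier convergence theorem that covers all cyclic strategies, and of no polynomial bound on the number of cyclic sweeps.

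Our aim is to extend \eqref{strong} to all strategies and to find the best constant. Let the matrix have order $n$ and $m$ block-columns. The results are as follows.

\begin{itemize}
\item[(a)] \emph{Arbitrary UBC transformations.} The estimate \eqref{strong} survives a new operation on strategies, the braid move (Theorem~\ref{thm:braid}). It holds after one sweep of every ordering given by a primitive sorting network. For large $m$, almost none of the equivalence classes of these orderings is generalized serial. For the generalized serial cyclic strategies, three sweeps suffice whatever $d$ is. On the other hand, for almost all cyclic strategies the UBC property alone does not imply \eqref{strong}.

\item[(b)] \emph{Guided UBC transformations.} We change only the first pivot column in Drma\v c's QR factorization, in at most $2m-4$ steps of a cyclic sweep. The transformations remain UBC, with a smaller lower bound for the cosines. Then \eqref{strong} holds after one sweep of \emph{every} cyclic or quasi-cyclic strategy, and the iterates converge to a diagonal matrix (Theorem~\ref{thm:guided}).

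\item[(c)] \emph{Weighted transformations.} We order the eigenvectors by weights that are computed in advance from the strategy. Then $c^2$ can be taken to be the largest probability that two random walkers on the blocks fail to meet. No ordering rule gives a smaller constant for block Jacobi annihilators (Theorem~\ref{thm:opt}). For every cyclic strategy and every $t$, the rule for $t$ sweeps gives
\[
S^2(A')\le n\,e^{-t/(4m-6)}\,S^2(A)
\]
(Theorem~\ref{thm:rate}). For equal block sizes and almost all cyclic strategies, one sweep gives $c^2\le 1/e+o(1)$ as $m\to\infty$ (Theorem~\ref{thm:const}).
\end{itemize}

Part (a) keeps the hypothesis of \cite{HB} on the transformations. Parts (b) and (c) prescribe the order of the eigenvectors, so they say nothing about the method with other ordering rules. The transformations in (c) need not be UBC, and there the diagonal converges only up to a permutation. All results include the element-wise method, where ordering the eigenvectors means deciding whether to follow a rotation by an interchange.

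Section~2 fixes the notation. Sections~3, 4 and 5 contain parts (a), (b) and (c), respectively. Section~6 lists open questions, and the longer proofs are collected in the Appendix.

\section{Basic concepts and notation}

\subsection{Block Jacobi method}

Fix a partition $n=n_1+\dots+n_m$ with $m\ge3$, and write symmetric matrices of order $n$ in the corresponding block form $A=(A_{rs})$. Put
\[
M=\frac{m(m-1)}2,\qquad n_{\min}=\min_i n_i,\qquad \nu=\max_{i\ne j}(n_i+n_j).
\]
Let $\cP_m$ be the set of the $M$ pairs of distinct block indices. Pairs are unordered, so $(r,s)=(s,r)$.

An \emph{elementary matrix} with pivot pair $(i,j)$ is an orthogonal matrix $U$ that agrees with the identity outside the blocks $U_{ii},U_{ij},U_{ji},U_{jj}$. These four blocks form its \emph{pivot submatrix} $\widehat U$. The block Jacobi method is the iteration
\begin{equation}\label{jac}
A^{(k+1)}=U_k^TA^{(k)}U_k,\qquad A^{(0)}=A,
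\end{equation}
where $U_k$ is elementary and $\widehat U_k$ diagonalizes the corresponding pivot submatrix of $A^{(k)}$. As in \cite{HB}, the diagonal blocks of $A$ are assumed to have been diagonalized beforehand. The off-norm then satisfies
\begin{equation}\label{drop}
S^2(A)=\sum_{r<s}\|A_{rs}\|_F^2,\qquad S^2(A^{(k+1)})=S^2(A^{(k)})-\|A^{(k)}_{ij}\|_F^2,
\end{equation}
where $(i,j)$ is the pivot pair of step $k$.

A step has two parts. An eigensolver, the \emph{kernel}, returns some orthogonal matrix that diagonalizes the pivot submatrix. An \emph{assignment} then gives $n_i$ of its columns to block $i$ and the others to block $j$. We assume nothing else about the kernel. The order of the columns inside the two groups does not matter for our estimates of $S$. In statements about convergence of $A^{(k)}$, it is chosen so that each new diagonal block has nonincreasing diagonal.

\subsection{Pivot strategies}

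A \emph{pivot sequence} $\cO=e_0,\dots,e_{T-1}$ is a finite sequence in $\cP_m$ that contains every pair. The strategy repeats $\cO$ periodically, and each repetition is a \emph{sweep}. If $T=M$, then $\cO$ is an \emph{ordering} and the strategy is \emph{cyclic}. Otherwise it is \emph{quasi-cyclic}. We write $\cO^t$ for $t$ consecutive copies of $\cO$.

For each pair $e$, count the terms of $\cO$ that precede the first occurrence of $e$ and share an index with $e$. Let $L=L(\cO)$ be the largest of these counts. Then $1\le L<T$, and $L\le 2m-4$ for orderings.

An \emph{admissible transposition} interchanges two adjacent disjoint pairs. A \emph{shift} replaces a concatenation $[\cO_1,\cO_2]$ by $[\cO_2,\cO_1]$. A \emph{relabelling} applies a permutation of $\{1,\dots,m\}$ to all indices, and a \emph{reversal} reads the sequence backwards. Sequences connected by admissible transpositions are \emph{equivalent}. If shifts are also allowed, they are \emph{weak equivalent}.

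A \emph{column sequence} has the form
\[
(1,2),\,C_3,R_3,\,C_4,R_4,\,\dots,\,C_m,R_m,
\]
where $C_l$ lists $(1,l),\dots,(l-1,l)$ in some order and $R_l$ is a possibly empty sequence in $\cP_l$. The \emph{generalized serial} sequences of \cite[Sections~3 and 4]{HB} are those obtained from column sequences by the four operations above.

\subsection{Global convergence}

The two diagonal blocks of $\widehat U$ have the same smallest singular value, by the CS decomposition. We call $U$ \emph{regular} if this value is positive. For $0<\varrho\le1$, the class $\ubce(\varrho)$ of \cite{HB} consists of the elementary matrices with
\[
\sigma_{\min}(U_{ii})\ge\varrho\gamma_{ij},\qquad
\gamma_{ij}=\frac{3}{\sqrt{(4^{n_i}+6n_j-1)(n_j+1)}}\le\frac1{\sqrt2}\qquad(i<j).
\]
The method is \emph{globally convergent} if $A^{(k)}$ tends to a diagonal matrix for every $A$.

\begin{Lemma}\label{lem:diag}
If all $U_k$ lie in one class $\ubce(\varrho)$ and $S(A^{(k)})\to0$, then $A^{(k)}$ converges to a diagonal matrix.
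\end{Lemma}

\begin{proof}
Let $i$ be either pivot index of step $k$, let $j$ be the other, and write $U=U_k$. From $A^{(k)}U=UA^{(k+1)}$ we get
\[
U_{ii}^{-1}A^{(k)}_{ii}U_{ii}=A^{(k+1)}_{ii}-U_{ii}^{-1}A^{(k)}_{ij}U_{ji}.
\]
The last term tends to zero, so the characteristic polynomials of $A^{(k)}_{ii}$ and $A^{(k+1)}_{ii}$ differ by $o(1)$. Their roots are real and bounded, and after the first sweep they appear on the diagonal in nonincreasing order. Hence $A^{(k+1)}_{ii}-A^{(k)}_{ii}\to0$. By Weyl's inequality, the distance of each diagonal element from the finite spectrum of $A$ also tends to zero. So each diagonal element converges.
\end{proof}

\subsection{Block Jacobi annihilators}

Let $\mathcal N_{ij}$ set the pivot submatrix of its argument to zero. For a symmetric matrix $B^{(0)}$ with zero diagonal blocks and \emph{arbitrary} elementary matrices $U_k$ with pivot pairs $e_k$, the \emph{annihilator process} is
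\begin{equation}\label{ann}
B^{(k+1)}=\mathcal N_{e_k}(U_k^TB^{(k)}U_k).
\end{equation}
Its steps are the block Jacobi annihilators, and their product over a sweep is a block Jacobi operator \cite{HZ,Har15,HB}. Relation \eqref{drop} holds for it too. The off-diagonal blocks of the iterates \eqref{jac} obey \eqref{ann}. Therefore every upper bound on $S$ for \eqref{ann} is valid for \eqref{jac}.

\section{Braid moves and arbitrary UBC transformations}

In this section the only assumption on the transformations is that they belong to $\ubce(\varrho)$.

\subsection{The enlarged class}

\begin{Definition}
A \emph{braid move} replaces three consecutive terms $(i,j),(i,l),(j,l)$, with $i,j,l$ distinct, by $(j,l),(i,l),(i,j)$.
\end{Definition}

Unlike an admissible transposition, a braid move changes the iterates. We shall see that it preserves the only property that matters for \eqref{strong}.

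\begin{Theorem}\label{thm:braid}
Let $\cO$ be obtained from a column sequence by admissible transpositions, braid moves, relabellings, reversals and $d$ shifts, in any order. For every partition and every $0<\varrho\le1$ there is $c<1$ with the following property. If all transformations lie in $\ubce(\varrho)$, then any $d+1$ consecutive sweeps of \eqref{jac} or \eqref{ann} reduce $S$ at least by the factor $c$. In particular, the method is globally convergent.

If $\cO$ is a generalized serial ordering, then $d+1$ can be replaced by $\min\{d+1,3\}$.
\end{Theorem}

The constant comes from a compactness argument. There are finitely many partitions of $n$ and finitely many orderings, so for cyclic strategies it can be taken to depend only on $n$ and $\varrho$.

Call a run of \eqref{ann} \emph{idle} if all $U_k$ are regular and every pivot block is zero when it is reached. In an idle run $B^{(k+1)}=U_k^TB^{(k)}U_k$. Call $\cO$ \emph{rigid} if, for every partition, every idle run of one sweep has $B^{(0)}=0$. A sequence that contains a rigid sequence as consecutive terms is itself rigid.

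The first lemma is a block form of the familiar turnover of three rotations \cite{AMRVW}, with attention paid to regularity.

\begin{Lemma}\label{lem:turn}
Let $U_1,U_2,U_3$ be regular with pivot pairs $(i,j),(i,l),(j,l)$. Then $U_1U_2U_3=V_1V_2V_3$ for some regular $V_1,V_2,V_3$ with pivot pairs $(j,l),(i,l),(i,j)$.
\end{Lemma}

\begin{proof}
Put $W=U_1U_2U_3$. Choose $V_1$ so that the $(j,l)$ block of $V_1^TW$ vanishes. The $l$th block-column of $V_1^TW$ then has orthonormal columns supported in the blocks $i$ and $l$. Choose $V_2$ so that $V_3=V_2^TV_1^TW$ has the same $l$th block-column as the identity. Being orthogonal, $V_3$ is elementary with pivot pair $(i,j)$. Multiplying out both factorizations gives
\[
W_{ii}=(U_1)_{ii}(U_2)_{ii}=(V_2)_{ii}(V_3)_{ii},\qquad
W_{ll}=(U_2)_{ll}(U_3)_{ll}=(V_1)_{ll}(V_2)_{ll}.
\]
Thus $W_{ii}$ and $W_{ll}$ are nonsingular, and $V_1,V_2,V_3$ are regular.
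\end{proof}

\begin{Lemma}\label{lem:rigid}
Column sequences are rigid. Rigidity is preserved by admissible transpositions, relabellings, reversals and braid moves.
\end{Lemma}

\begin{proof}
The first assertion is a qualitative form of \cite[Theorems~3.1 and 4.1]{HB}, and has a short direct proof. Consider an idle run. After the first step the leading $2\times2$ block submatrix is zero. Suppose that the leading $(l-1)\times(l-1)$ block submatrix is zero at the start of $C_l=(r_1,l),\dots,(r_{l-1},l)$. For $a<b$, the block $B_{r_br_a}$ is untouched before the step $(r_a,l)$. That step therefore just multiplies $B_{r_bl}$ on the right by the nonsingular block $U_{ll}$. Since $B_{r_bl}$ is zero when it is reached, it was zero at the start of $C_l$. So the leading $l\times l$ block submatrix is zero throughout $C_l$ and $R_l$. Induction gives $B^{(0)}=0$.

Steps with disjoint pivot pairs commute and do not change each other's pivot blocks. A relabelling only permutes the blocks. An idle run read backwards, with the matrices $U_k^T$, is an idle run of the reversed sequence. This settles the first three operations.

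Finally, let the steps $k,k+1,k+2$ of an idle run have the pivot pairs $(i,j),(i,l),(j,l)$. Then $B^{(k+1)}_{ij}=0$ and $B^{(k+1)}_{il}=0$. Moreover,
\[
0=B^{(k+2)}_{jl}=B^{(k+1)}_{jl}(U_{k+1})_{ll},
\]
so $B^{(k+1)}_{jl}=0$. Hence the principal submatrix on the blocks $i,j,l$ is zero in $B^{(k+1)}$, and also in $B^{(k)}$. Replace the three transformations by those of Lemma~\ref{lem:turn}. The three new pivot blocks lie in this zero submatrix, and $B^{(k+3)}$ is unchanged. We obtain an idle run of the sequence after the braid move, with the same $B^{(0)}$. The inverse of a braid move is a braid move, so one sequence is rigid exactly when the other is.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:braid}]
Suppose that $\cO_1^t$ is rigid and that $\cO_2$ arises from $\cO_1$ by one operation. If the operation is a shift, then $\cO_2^{t+1}$ contains $\cO_1^t$ and is rigid. Otherwise $\cO_2^t$ is rigid by Lemma~\ref{lem:rigid}. Hence $\cO^{d+1}$ is rigid.

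Let $K=(d+1)T$. The data $(B^{(0)},U_0,\dots,U_{K-1})$ with $S(B^{(0)})=1$ and $U_k\in\ubce(\varrho)$ form a compact set. On this set $S(B^{(K)})$ is continuous, and it is less than one by \eqref{drop} and rigidity. Let $c$ be its maximum. Global convergence follows from Lemma~\ref{lem:diag}.

A generalized serial ordering is weak equivalent to a rigid one. Appendix~\ref{app:three} shows that $\cO^3$ is then rigid, which gives the last assertion.
\end{proof}

\subsection{Sorting orderings}

Write $1,\dots,m$ in a list, in any order. Repeatedly interchange two neighbours that have not been interchanged before, until the list is reversed, and record the interchanged pairs. We call the result a \emph{sorting ordering}. These orderings correspond to the primitive sorting networks, that is, to the reduced words of the longest permutation.

\begin{Corollary}\label{cor:sort}
Theorem~\ref{thm:braid} holds with $d=0$ for every sorting ordering. The sorting orderings form at least $2^{m^2/6-O(m)}$ equivalence classes, of which only $2^{O(m\log m)}$ are generalized serial.
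\end{Corollary}

\begin{proof}
After relabelling, the initial list is $1,\dots,m$. The column ordering $(1,2),(1,3),(2,3),(1,4),\dots$ is a sorting ordering for this list. By the Matsumoto--Tits theorem \cite[Theorem~3.3.1]{BB}, any two reduced words of a permutation are connected by the relations $s_as_b=s_bs_a$, $|a-b|>1$, and $s_as_{a+1}s_a=s_{a+1}s_as_{a+1}$. On the recorded pairs these act as admissible transpositions and braid moves. This proves the first assertion.

The lower bound on the number of classes is Knuth's \cite[Section~9]{Knu}. The upper bound is proved in Appendix~\ref{app:count}.
\end{proof}

\subsection{A limit of the UBC condition}

The next result rests on the exceptional behaviour of the parallel orderings of order four, which is well known \cite{Han,BH17}.

\begin{Proposition}\label{prop:bad}
Fix a partition. For at least the fraction $1-(14/15)^{\lfloor m/4\rfloor}$ of all orderings, there is a run of \eqref{jac} with all $U_k\in\ubce(1)$ in which $S(A^{(k)})$ is a positive constant.
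\end{Proposition}

\begin{proof}
Suppose that the six pairs on some four indices occur in $\cO$ as three perfect matchings $\mu_1,\mu_2,\mu_3$, one after another. Other pairs may occur in between. This happens for $48$ of the $720$ relative orders, and independently for disjoint quadruples. That gives the stated fraction.

We use only the first coordinate of each of the four blocks. Let $A$ have elements $\pm1$ on $\mu_2$ and zeros elsewhere. The $2\times2$ submatrix $X$ that joins the two pairs of $\mu_1$ is a signed permutation matrix. The two steps of $\mu_1$ have zero pivot submatrices, so any rotations $R(\theta_1),R(\theta_2)$ diagonalize them. They turn $X$ into
\[
R(\theta_1)^TXR(\theta_2)=R(-\theta_1+\theta_2\det X)X.
\]
With suitable $\theta_1,\theta_2\in\{\pm\pi/4\}$ this is $R(\pi/2)X$. The elements $\pm1$ now lie on $\mu_3$. In the same way the steps of $\mu_2$ move them to $\mu_1$, and the steps of $\mu_3$ return them to $\mu_2$. At all other steps take the identity. Every pivot block is zero, and all transformations are in $\ubce(1)$.
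\end{proof}

The example exploits the freedom of the kernel at a zero pivot submatrix, so it does not contradict the convergence theorem of \cite{BH18}. It shows that a theorem for all strategies must use more than membership in $\ubce(\varrho)$.

\section{Arbitrary cyclic and quasi-cyclic strategies}

Drma\v c's assignment \cite{Drm} applies the QR factorization with column pivoting to one block-row of $\widehat U$, and gives the pivot columns to that block. We use the first pivot to keep a large off-diagonal block in place until the strategy reaches it.

\begin{Lemma}\label{lem:qr}
Let $V=[v_1,\dots,v_b]$ be an $a\times b$ matrix with orthonormal rows. Let $X=[x_1,\dots,x_b]$ be such that $Y=XV^T\ne0$. Apply the QR factorization with column pivoting to $V$, but take as the first pivot a column $c$ that maximizes $\|x_c\|\,\|v_c\|$. If $I$ is the set of the $a$ pivot columns, then
\[
\|X_I\|_F\ge\frac{\|Y\|_F}{b},\qquad
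\sigma_{\min}(V_I)\ge 2^{-b/2}\,\frac{\|Y\|_F}{b\,\|X\|_F}.
\]
With the ordinary first pivot, $\sigma_{\min}(V_I)\ge2^{-b/2}b^{-1/2}$.
\end{Lemma}

\begin{proof}
Since $Y=\sum_sx_sv_s^T$, we have $\|x_c\|\,\|v_c\|\ge\|Y\|_F/b$. Together with $\|v_c\|\le1$ this gives the first bound. It also gives $\|v_c\|\ge\|Y\|_F/(b\|X\|_F)$.

After $t$ pivots, the remaining $(a-t)\times(b-t)$ matrix has orthonormal rows. Its longest column therefore has squared norm at least $(a-t)/(b-t)$. All singular values of $V_I$ are at most one, so
\[
\sigma_{\min}^2(V_I)\ge(\det V_I)^2\ge\|v_c\|^2\prod_{t=1}^{a-1}\frac{a-t}{b-t}
=\|v_c\|^2\binom{b-1}{a-1}^{-1}\ge2^{-b}\|v_c\|^2.
\]
This proves the second bound. For the ordinary first pivot, use $\|v_c\|^2\ge1/b$.
\end{proof}

\begin{Algorithm}[Guided assignment]\label{alg:guided}
At the start of each sweep, stop if the off-norm is zero. Otherwise choose a \emph{target} $(p,q)\in\cP_m$ for which $\|A_{pq}\|_F$ is largest. At each step, let $A$ be the current matrix and $\widehat U$ the output of the kernel.
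\begin{enumerate}
\item Suppose that the target has not yet been a pivot pair in this sweep, and that the pivot pair shares exactly one index with it. Name the indices so that the pivot pair is $(p,l)$, and list block $p$ first. Let $V$ be the block-row of $\widehat U$ that belongs to $p$, and let $X=[A_{qp}\ A_{ql}]\,\widehat U$. Give to block $p$ the columns $I$ of Lemma~\ref{lem:qr}.
\item At every other step use the ordinary column pivoting.
\end{enumerate}
\end{Algorithm}

The additional work per sweep is $O(n^2)$ for the target and $O(\nu^3)$ for each of at most $L$ steps of the first kind.

\begin{Theorem}\label{thm:guided}
Let $\cO$ be any pivot sequence, let the partition be arbitrary, and let $L=L(\cO)$. If the block Jacobi method uses Algorithm~\ref{alg:guided}, then all its transformations lie in $\ubce(\varrho)$ with $\varrho=2^{-\nu/2}\nu^{-L}M^{-1/2}$. Every sweep satisfies
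\[
S^2(A')\le\Big(1-\frac1{M\nu^{2L}}\Big)S^2(A),
\]
and the method is globally convergent.
\end{Theorem}

\begin{proof}
Let $\sigma$ be the off-norm at the start of the sweep. The target block then has norm at least $\sigma/\sqrt M$. Before the target is reached, this block is changed only by steps of the first kind, and there are at most $L$ of them.

At such a step $XV^T=A_{qp}$ and $\|X\|_F\le\sigma$. Up to the order of the columns, the new target block is $X_I$ and the diagonal block $U_{pp}$ of the transformation is $V_I$. By Lemma~\ref{lem:qr} and induction, after the $a$th such step
\[
\|A_{qp}\|_F\ge\nu^{-a}M^{-1/2}\sigma,\qquad
\sigma_{\min}(U_{pp})\ge2^{-\nu/2}\nu^{-a}M^{-1/2}\ge\varrho.
\]
At the other steps the last bound of the lemma gives $\sigma_{\min}(U_{ii})\ge\varrho$. Since $\gamma_{ij}<1$, all transformations are in $\ubce(\varrho)$.

When the target is reached, \eqref{drop} shows that $S^2$ decreases by at least $\nu^{-2L}\sigma^2/M$. No step increases $S$. This proves the estimate, and Lemma~\ref{lem:diag} gives convergence.
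\end{proof}

For the element-wise method and any cyclic strategy, the theorem gives $1-c^2\ge16^{2-n}/M$. The recursion in \cite{HB} gives $1-c^2=2^{-\Theta(n^2)}$, for its class of strategies.

\section{The optimal contraction constant}

We now drop the UBC requirement and choose the assignments so as to reduce the off-norm as much as can be guaranteed.

\subsection{Weighted assignments}

For $w=(w_{rs})\in\mathbb R^{\cP_m}$ put
\[
\Phi_w(A)=\sum_{r<s}w_{rs}\|A_{rs}\|_F^2.
\]
Define a linear map $Q_{ij}$ on $\mathbb R^{\cP_m}$ by
\[
(Q_{ij}w)_{ij}=0,\qquad
(Q_{ij}w)_{ri}=(Q_{ij}w)_{rj}=\frac{n_iw_{ri}+n_jw_{rj}}{n_i+n_j}\quad(r\ne i,j),
\]
leaving the other components unchanged. Let $\one$ be the vector of ones. For any finite sequence of pairs $\cO=e_0,\dots,e_{T-1}$, set
\[
w^{(T)}=\one,\qquad w^{(k)}=Q_{e_k}w^{(k+1)},\qquad \kappa(\cO)=\max_{r<s}w^{(0)}_{rs}.
\]
Thus $w^{(0)}=Q_\cO\one$, where $Q_\cO=Q_{e_0}\cdots Q_{e_{T-1}}$. The weights do not depend on the matrix.

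They have a simple meaning. Place two tokens on different blocks. At a step $(i,j)$ the tokens \emph{meet} if they occupy $i$ and $j$. Otherwise a token on $i$ or $j$ is put on $i$ with probability $n_i/(n_i+n_j)$, and on $j$ with the remaining probability. Then $w^{(0)}_{rs}$ is the probability that tokens starting on $r$ and $s$ never meet.

\begin{Algorithm}[Weighted assignment]\label{alg:weight}
At step $k$, let $(i,j)$ be the pivot pair, $A$ the current matrix and $w=w^{(k+1)}$. For each column $u_c$ of $\widehat U$ compute
\[
g_c=\sum_{r\ne i,j}(w_{ri}-w_{rj})\,\big\|[A_{ri}\ A_{rj}]\,u_c\big\|^2.
\]
Give to block $i$ the $n_i$ columns with the smallest $g_c$.
\end{Algorithm}

The vectors $[A_{ri}\ A_{rj}]u_c$ are formed by the update in any case. So the $g_c$ cost $O(n\nu)$ operations, against $O(n\nu^2)$ for the update.

\begin{Theorem}\label{thm:opt}
Let $\cO$ be any sequence of $T$ pairs, and let the partition be arbitrary.
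\begin{itemize}
\item[(i)] With Algorithm~\ref{alg:weight}, both \eqref{jac} and \eqref{ann} satisfy
\[
S^2(A^{(T)})\le\Phi_{w^{(0)}}(A^{(0)})\le\kappa(\cO)\,S^2(A^{(0)}).
\]
\item[(ii)] If the assignments are independent and uniformly random, then $\E\,S^2(A^{(T)})=\Phi_{w^{(0)}}(A^{(0)})$.
\item[(iii)] In the annihilator process one can supply at each step an orthogonal matrix $\widehat U$, depending on the current iterate, so that $S^2(B^{(T)})=\Phi_{w^{(0)}}(B^{(0)})$ however its columns are permuted. Hence $\kappa(\cO)$ is the smallest constant that an assignment rule can guarantee for \eqref{ann}.
\end{itemize}
\end{Theorem}

\begin{proof}
Consider one step $A\mapsto A'$ in the notation of Algorithm~\ref{alg:weight}. Put
\[
Y_r=[A_{ri}\ A_{rj}],\qquad G=\sum_{r\ne i,j}(w_{ri}-w_{rj})Y_r^TY_r,
\]
so that $g_c=u_c^TGu_c$ and $\sum_cg_c=\operatorname{trace}G$. Suppose that block $i$ receives the columns $I$. The blocks $(r,i)$ and $(r,j)$, $r\ne i,j$, contribute
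\[
\sum_rw_{rj}\|Y_r\|_F^2+\sum_{c\in I}g_c
\qquad\text{and}\qquad
\sum_rw_{rj}\|Y_r\|_F^2+\frac{n_i}{n_i+n_j}\operatorname{trace}G
\]
to $\Phi_w(A')$ and $\Phi_{Q_{ij}w}(A)$, respectively. The pivot block contributes to neither, and the remaining blocks contribute equally. Therefore
\begin{equation}\label{key}
\Phi_{w^{(k+1)}}(A^{(k+1)})-\Phi_{w^{(k)}}(A^{(k)})=\sum_{c\in I}g_c-\frac{n_i}{n_i+n_j}\sum_cg_c.
\end{equation}

The right side has mean zero for a uniformly random $I$, and it is nonpositive for the $I$ of Algorithm~\ref{alg:weight}. Summing over $k$ and using $\Phi_{\one}=S^2$, we obtain (i) and (ii).

Every real symmetric matrix is orthogonally similar to one with constant diagonal, by the Schur--Horn theorem \cite[Section~4.3]{HJ}. Choose $\widehat U$ so that $\widehat U^TG\widehat U$ has constant diagonal. Then all $g_c$ are equal, and \eqref{key} vanishes for every $I$. This proves the equality in (iii). For the last assertion, let $B^{(0)}$ be supported on a pair where $w^{(0)}$ is largest.
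\end{proof}

Part (i) derandomizes part (ii) by the method of conditional expectations. The random assignment needs no information about the matrix, so it also applies to one-sided implementations. Part (iii) concerns \eqref{ann}; we do not claim that the iteration \eqref{jac} attains the bound.

\subsection{The number of sweeps}

\begin{Theorem}\label{thm:rate}
For every pivot sequence $\cO$, every partition and every $t\ge1$,
\[
\kappa(\cO)\le1-\Big(\frac{n_{\min}}{\nu}\Big)^{L},\qquad
\kappa(\cO^t)\le\frac{n}{n_{\min}}\,e^{-t/(2L+2)}.
\]
In particular, let $\cO$ be any ordering, $0<\varepsilon<1$ and
\[
t\ge(4m-6)\ln\frac{n}{n_{\min}\,\varepsilon^2}.
\]
Then $t$ sweeps, with Algorithm~\ref{alg:weight} applied to $\cO^t$, give $S(A')\le\varepsilon S(A)$.
\end{Theorem}

\begin{proof}
With probability at least $(n_{\min}/\nu)^L$, both tokens stay where they are until their pair occurs. This gives the first bound.

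For the second we use a standard telescoping argument for products of projections. Equip $\mathbb R^{\cP_m}$ with the inner product $\sum_{r<s}n_rn_sv_{rs}w_{rs}$. Then $Q_{ij}$ is the orthogonal projection onto the subspace
\[
\{w:\ w_{ij}=0,\ w_{ri}=w_{rj}\text{ for }r\ne i,j\}.
\]
Take any $x^{(0)}$, and put $x^{(k+1)}=Q_{e_k}x^{(k)}$ and $z^{(k)}=x^{(k)}-x^{(k+1)}$. Then
\[
\sum_{k=0}^{T-1}\|z^{(k)}\|^2=\|x^{(0)}\|^2-\|x^{(T)}\|^2.
\]
The component $(r,s)$ is set to zero at the first occurrence of $(r,s)$, and at most $L$ earlier steps change it. Hence $x^{(0)}_{rs}$ is a sum of at most $L+1$ of the numbers $z^{(k)}_{rs}$, and
\[
\big(x^{(0)}_{rs}\big)^2\le(L+1)\sum_k\big(z^{(k)}_{rs}\big)^2.
\]
Multiplying by $n_rn_s$ and summing, we get $\|x^{(T)}\|^2\le(1-\frac1{L+1})\|x^{(0)}\|^2$. The map $x^{(0)}\mapsto x^{(T)}$ is the adjoint of $Q_\cO$. Therefore
\[
n_{\min}^2\,\kappa(\cO^t)^2\le\|Q_\cO^t\one\|^2\le e^{-t/(L+1)}\|\one\|^2\le n^2e^{-t/(L+1)}.
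\]
The last assertion follows from Theorem~\ref{thm:opt}(i) and $L\le2m-4$.
\end{proof}

Thus $S(A^{(k)})\to0$ when Algorithm~\ref{alg:weight} is repeated, and the diagonal tends to the spectrum up to a permutation. If a fixed limit is wanted, one can switch to Algorithm~\ref{alg:guided} after any sweep.

The exponent in Theorem~\ref{thm:rate} has the right order in $m$. The \emph{modulus ordering} (cf.\ \cite{LP}) consists of the stages $h=0,\dots,m-1$, where stage $h$ contains the disjoint pairs $(a,b)$ with $a+b\equiv h\pmod m$.

\begin{Proposition}\label{prop:mod}
For equal block sizes, the modulus ordering satisfies
\[
\kappa(\cO^t)\ge\Big(\cos\frac\pi m\Big)^{mt}=\exp\Big(-\frac{(\pi^2+o(1))\,t}{2m}\Big),\qquad m\to\infty.
\]
\end{Proposition}

\begin{proof}
See Appendix~\ref{app:mod}.
\end{proof}

\subsection{Constants that do not depend on the dimension}

Most orderings are much faster than the modulus ordering.

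\begin{Theorem}\label{thm:const}
Let all blocks have the same size.
\begin{itemize}
\item[(i)] For every $\varepsilon>0$, the fraction of the $M!$ orderings with $\kappa(\cO)\le1/e+\varepsilon$ tends to one as $m\to\infty$.
\item[(ii)] Let $m=2^d\ge4$. Identify the block indices with the field of $m$ elements, and let $\alpha$ be a primitive element. Let $\cO$ consist of the stages $k=0,\dots,m-2$, where stage $k$ contains the $m/2$ disjoint pairs $(a,a+\alpha^k)$. Then
\[
\kappa(\cO)\le\frac12+\frac{(d+1)^2}{2m^2}.
\]
\end{itemize}
\end{Theorem}

\begin{proof}
Part (i) is proved in Appendix~\ref{app:random}.

For (ii), let $\delta_k$ be the sum of the positions of the two tokens before stage $k$. They meet in that stage if $\delta_k=\alpha^k$. Otherwise $\delta_{k+1}=\delta_k+\xi_k\alpha^k$, where the $\xi_k\in\{0,1\}$ are independent fair bits. Continue this recursion after a meeting as well, and let $F_k$ be the event $\delta_k=\alpha^k$. The tokens meet exactly when some $F_k$ occurs.

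Any $d$ consecutive powers of $\alpha$ form a basis over the field of two elements. Hence $\Pr(F_k)=1/m$ for $k\ge d$, and $\Pr(F_k\cap F_l)=1/m^2$ if also $l-k\ge d$. If $0<l-k<d$ and $F_k$ occurs, then $\delta_l$ lies in the span of $\alpha^k,\dots,\alpha^{l-1}$, so $F_l$ does not occur.

Put $\lambda=(m-1-d)/m$. Bonferroni's inequality for $F_d,\dots,F_{m-2}$ shows that the tokens meet with probability at least $\lambda-\lambda^2/2$. So $\kappa(\cO)\le\frac12+\frac12(1-\lambda)^2$.
\end{proof}

The usual guarantee for $M$ steps with greedy pivots, or in expectation with random pivots, is $(1-1/M)^M\approx1/e$. With weighted assignments and equal blocks, almost every fixed cyclic strategy matches it asymptotically. By Proposition~\ref{prop:bad}, for almost every cyclic strategy the UBC property alone guarantees no contraction at all.

\section{Conclusion and future work}

With arbitrary UBC transformations, the contraction theorem of \cite{HB} extends to the class generated with braid moves, but it cannot extend to most orderings. With a suitable assignment of the eigenvectors it holds for all cyclic and quasi-cyclic strategies. For block Jacobi annihilators, the best constant that an assignment can guarantee is $\kappa(\cO)$.

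Three questions remain open. The first is to characterize the rigid sequences combinatorially. The second is whether one assignment rule can give both UBC transformations and a polynomial number of sweeps for every ordering. The third is whether the iteration \eqref{jac} itself can be as slow as the annihilator process in Proposition~\ref{prop:mod}.

\appendix
\section{Proofs omitted in the main text}

\subsection{Three sweeps in Theorem~\ref{thm:braid}}\label{app:three}

Let the ordering $\cO$ be weak equivalent to a rigid ordering $\cO'$. Repeat each of them periodically in both directions, and let $e[a]$ denote the occurrence of the pair $e$ in period $a\in\mathbb Z$.

There is a function $h:\cP_m\to\mathbb Z$ such that, whenever $e$ and $f$ have a common index,
\[
e[a]\text{ precedes }f[b]\text{ for }\cO'
\iff
e[a+h(e)]\text{ precedes }f[b+h(f)]\text{ for }\cO.
\]
Indeed, for an admissible transposition take $h=0$. For a shift from $\cO'=[\cO_1,\cO_2]$ to $\cO=[\cO_2,\cO_1]$, take $h=-1$ on $\cO_1$ and $h=0$ on $\cO_2$. Along a chain of operations these functions add up.

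Since $e[0]$ precedes $f[1]$ for $\cO'$, we have $h(e)\le h(f)+1$ whenever $e$ and $f$ have a common index. For any two pairs there is a pair that shares an index with both. After adding a constant, $h$ therefore takes values in $\{0,1,2\}$.

Rearrange the terms $e[a]$, $0\le a\le2$, of $\cO^3$ in the order in which the terms $e[a-h(e)]$ occur for $\cO'$. Terms with a common index keep their relative order, so the rearranged sequence is equivalent to $\cO^3$. In it the terms $e[h(e)]$ are consecutive and form a copy of $\cO'$. Hence $\cO^3$ is rigid. \qed

\subsection{The upper bound in Corollary~\ref{cor:sort}}\label{app:count}

The set of sorting orderings is closed under admissible transpositions, relabellings and reversals. It is also closed under shifts. To move the first pair to the end, start from the list obtained after the first interchange. The remaining interchanges reverse the original list, and the two indices of the first pair are then neighbours again.

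Consequently, a generalized serial sorting ordering is weak equivalent to a relabelled, and possibly reversed, column ordering which is itself a sorting ordering.

Such a column ordering is determined by its initial list. To see this, delete from the list the indices greater than $l$. During $C_l$ the index $l$ passes all the others in succession, so it travels from one end of this list to the other. The order of $C_l$ is thus determined by the list and the earlier steps. There are therefore at most $m!$ such column orderings, and at most $2(m!)^2$ weak equivalence classes to consider.

An equivalence class is determined by the linear orders of the pairs containing each of the $m$ indices. Weak equivalence preserves each of these orders up to a cyclic shift. So a weak equivalence class contains at most $(m-1)^m$ equivalence classes. The total is at most $2(m!)^2(m-1)^m=2^{O(m\log m)}$. \qed

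\subsection{Proof of Proposition~\ref{prop:mod}}\label{app:mod}

Let $s(x)=|\sin(\pi x/m)|$, which is even and has period $m$. For integers $x\not\equiv0\pmod m$,
\[
s(x-1)+s(x+1)=2\cos(\pi/m)\,s(x).
\]
Define $\varphi^h\in\mathbb R^{\cP_m}$ by $\varphi^h_{ab}=s(a+b-h)\,s(a-b)$. Let $Q^{[h]}$ be the product of the maps $Q_e$ of stage $h$. We claim that $Q^{[h]}\varphi^{h+1}=\cos(\pi/m)\varphi^h$.

Put $x=a+b-h$ and $y=a-b$. If $x\equiv0$, then $(a,b)$ is a pivot pair of the stage, and both sides vanish at $(a,b)$. Otherwise the tokens move from $a$ to $h-a$ and from $b$ to $h-b$ independently, each with probability $1/2$. So $(x,y)$ becomes one of $(x,y)$, $(-y,-x)$, $(y,x)$, $(-x,-y)$, with equal probabilities. The mean of $\varphi^{h+1}$ is then
\[
\tfrac14\big(s(x-1)+s(x+1)\big)s(y)+\tfrac14\big(s(y-1)+s(y+1)\big)s(x)=\cos(\pi/m)\,\varphi^h_{ab}.
\]
This proves the claim.

Since $\varphi^m=\varphi^0$, we get $Q_\cO\varphi^0=\cos^m(\pi/m)\varphi^0$. The vector $\varphi^0$ is nonnegative and nonzero, and $Q_\cO$ has nonnegative elements. Apply $Q_\cO^t$ to the inequality $\one\ge\varphi^0/\max\varphi^0$ to obtain the bound. \qed

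\subsection{Proof of Theorem~\ref{thm:const}(i)}\label{app:random}

Let $m$ be large and let $\cO$ be a uniformly random ordering. We use the Euclidean norm on $\mathbb R^{\cP_m}$, and $\Pi$ denotes the orthogonal projection onto the constants. Let $\tau_e$ permute the pairs by interchanging the two indices of $e$. Then $P_e=(I+\tau_e)/2$ is an orthogonal projection that fixes $\one$, and $Q_ew\le P_ew$ for $w\ge0$. Define $P_W$ for a sequence $W$ in the same way as $Q_W$.

Put
\[
h=\lfloor m^{1/4}\rfloor,\qquad \ell_1=\lfloor m^{3/2}\rfloor,\qquad \ell_2=\lfloor M/h\rfloor-\ell_1.
\]
Cut the first $h(\ell_1+\ell_2)$ terms of $\cO$ into consecutive pieces $W_1,Z_1,\dots,W_h,Z_h$, where $W_a$ has length $\ell_1$ and $Z_a$ has length $\ell_2$. Each piece, taken alone, is a uniformly random sequence of distinct pairs. The maps $Q_e$ preserve inequalities and satisfy $Q_e\one\le\one$. Hence $\kappa(\cO)\le\prod_a\kappa([W_a,Z_a])$, and
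\begin{equation}\label{split}
\kappa([W,Z])\le\max P_WQ_Z\one\le\operatorname{mean}(Q_Z\one)+\sqrt M\,\|P_W-\Pi\|_F.
\end{equation}
We estimate the two terms separately.

\emph{The first term.} Start the tokens on a uniformly random pair. At each step $e_k$ of $Z$ apply $\tau_{e_k}$ with probability $1/2$, also after a meeting. Let $F_k$ be the event that the tokens occupy $e_k$ at step $k$. Given $Z$, their pair remains uniformly distributed, so $\Pr(F_k\mid Z)=1/M$. By the union bound and Bonferroni's inequality,
\[
\operatorname{mean}(Q_Z\one)=1-\frac{\ell_2}M+D,\qquad 0\le D\le\sum_{k<l}\Pr(F_k\cap F_l\mid Z).
\]
Given everything before step $l$ of $Z$, the pair $e_l$ is uniform on at least $M-\ell_2$ pairs. Hence
\[
\E D\le\frac{\ell_2^2}{2M(M-\ell_2)}\le\frac1{h^2}.
\]

\emph{The second term.} Write $W=e_0,\dots,e_{\ell_1-1}$. Fix a unit vector $y_0\perp\one$ and put $y_{k+1}=P_{e_k}y_k$. Let $G_k$ be the event that no index occurs in more than $m/8$ of the pairs $e_0,\dots,e_{k-1}$.

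The sum of $I-\tau_e$ over all pairs $e$ is the Laplacian of the line graph of the complete graph on $m$ vertices. Its eigenvalues on $\one^\perp$ are $m$ and $2m-2$ \cite{BrH}. On $G_k$, the sum over $e_0,\dots,e_{k-1}$ is the Laplacian of a graph with degrees at most $m/4$, so its norm is at most $m/2$. Summing over the unused pairs, we find that on $G_k$
\[
\sum_{e\text{ unused}}\big(\|y_k\|^2-\|P_ey_k\|^2\big)
=\frac12\sum_{e\text{ unused}}y_k^T(I-\tau_e)y_k\ge\frac m4\|y_k\|^2.
\]
There are at most $M$ unused pairs, and $G_{k+1}\subseteq G_k$. Therefore
\[
\E\big[\|y_{k+1}\|^2;\,G_{k+1}\big]\le\Big(1-\frac1{2m}\Big)\E\big[\|y_k\|^2;\,G_k\big].
\]
A given set of $b$ pairs lies in $W$ with probability at most $(\ell_1/M)^b$. So $G_{\ell_1}$ fails with probability at most $m2^m(\ell_1/M)^{m/8}$. Now $y_{\ell_1}=P_W^Ty_0$, and summation over an orthonormal basis of $\one^\perp$ gives
\[
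\E\|P_W-\Pi\|_F^2\le M\Big(e^{-\ell_1/(2m)}+m2^m(\ell_1/M)^{m/8}\Big)=O\big(Me^{-\sqrt m/2}\big).
\]
Thus the last term $R$ of \eqref{split} satisfies $\E R=O(Me^{-\sqrt m/4})$.

\emph{Conclusion.} Let $D_a$ and $R_a$ be the values of $D$ and $R$ for the pieces $Z_a$ and $W_a$. From \eqref{split} and $1+x\le e^x$ we obtain
\[
\kappa(\cO)\le\exp\Big(-\frac{h\ell_2}M+\sum_{a=1}^h(D_a+R_a)\Big).
\]
Here $h\ell_2/M\to1$. The sum is nonnegative and its expectation is $O(1/h)$, so it tends to zero in probability by Markov's inequality. \qed

\end{document}
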